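\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\fNinf}{\mathfrak{N}_{\infty}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gp}{\mathsf{GP}^2}
\newcommand{\glp}{\mathsf{GandLP}^2}
\newcommand{\pp}{\mathsf{P}^2}
\newcommand{\cc}{\mathsf{C}^2}
\newcommand{\cl}{\mathsf{C}^2_{\ll}}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\lub}{lub}

\title{On two-variable logic with Presburger quantifiers\\ over arbitrary cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-variable logics with Presburger quantifiers, over unary and binary
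predicates, when every count is read as a true cardinal rather than as a natural
number or $\infty$. We determine in ZFC which infinite cardinals are the size of
the least model of a sentence. The resulting L\"owenheim number is $\aleph_\omega$
for the guarded fragment, $\aleph_{\omega^2}$ once a constant is added, and the least
fixed point of the aleph function when the guards are dropped. The infinite spectra
of the unguarded logic are exactly the relations that are existentially and
positively definable from six simple relations on cardinals. Satisfiability over
arbitrary structures is r.e.-complete for the unguarded logic. It is decidable for
the guarded logic with constants and global constraints, for which decidability
was known over finite structures.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about the infinite models of two-variable logics with
\emph{Presburger quantifiers}, which compare linear combinations of the numbers of
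elements related in various ways to a given element. Lu and Tan~\cite{LT24} proved
that satisfiability is EXP-complete for the guarded logic of this kind, $\gp$.
They allow infinite structures and evaluate counts in $\fNinf$, the natural numbers
with a single infinite value. They also note the kinship with the H\"artig
quantifier, which does tell infinite cardinalities apart.

We ask what happens when the counts are true cardinals. The statement ``$x$ has
infinitely many red neighbours and even more blue ones'' then becomes satisfiable,
but only in uncountable structures. How large can a sentence force its models to be,
and can we still decide whether it has one?

We answer both questions for $\gp$ and three other logics, all over unary and
binary predicates. The logic $\glp$ of Benedikt, Lu, Perry and Tan~\cite{BLPT26}
adds constraints on global counts to $\gp$, which for our purposes is the same as
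adding one constant. The logic $\pp$ drops the guards altogether. Its fragment $\cl$
extends two-variable logic with counting, $\cc$, by global constraints and by
comparisons whose larger side is infinite.

Let $\Omega$ be the least set of ordinals that contains $0$ and that contains
\[
\alpha+1,\qquad \alpha+\omega,\qquad \alpha+\omega_{\beta+1}
\]
whenever it contains $\alpha$ and $\beta$. Let $\Theta$ be the least cardinal with
$\aleph_\Theta=\Theta$. The \emph{L\"owenheim number} of a logic is the supremum of
the sizes of the least models of its satisfiable sentences. We prove the following.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Logic & Sizes of infinite least models & L\"owenheim number & Satisfiability\\
\hline
$\gp$ & $\aleph_\alpha$, $\alpha<\omega$ & $\aleph_\omega$ & decidable\\
$\glp$ & $\aleph_\alpha$, $\alpha<\omega^2$ & $\aleph_{\omega^2}$ & decidable\\
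$\cl$ & $\aleph_\alpha$, $\alpha\in\Omega$ & $\Theta$ & decidable\\
$\pp$ & $\aleph_\alpha$, $\alpha\in\Omega$ & $\Theta$ & r.e.-complete\\
\hline
\end{tabular}
\end{center}

The second column is exact. For example, the least model of a $\pp$ sentence can
have size $\aleph_{\omega_1}$, but not $\aleph_{\omega^2}$. Behind the table lies a
complete description of the infinite spectra of $\pp$ in terms of order, $\aleph_0$,
successors, limits and cofinalities (Theorem~\ref{thm:spectra}). It also follows
that a $\pp$ sentence with a model of size at least $\aleph_\omega$ has arbitrarily
large models.

Intuitively, we split an infinite model into a finite \emph{core} and boundedly many
infinite \emph{cells}. Of each cell we keep only its size, some bounds on its degrees
and a finite amount of other data. We show that a few conditions on these data suffice
to rebuild a model. The conditions mention only six relations between cardinals, so we
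may move the cardinals in any way that respects them. What remains of
satisfiability is a problem about the finite core.

\paragraph*{Other related work.}
The logic $\gp$ is due to Bednarczyk, Or{\l}owska, Pacanowska and Tan~\cite{BOPT21},
who also showed that finite satisfiability is undecidable without guards.
Bednarczyk and Fiuk~\cite{BF22} obtained the EXP bound independently of~\cite{LT24}.
Over finite structures, satisfiability is EXP-complete for $\gp$~\cite{BLT25} and
decidable for $\glp$~\cite{BLPT26}, and the spectra of $\cc$ are
semilinear~\cite{KT15,BLT25}. We use the last two results as black boxes. As far as
we know, the decidability of $\glp$ over arbitrary structures is new even for $\fNinf$.
Two-variable logic with ultimately periodic counting is decidable over arbitrary
structures~\cite{BKT20}, but it cannot compare two counts.

Comparisons of infinite cardinalities have been studied in monadic and modal
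settings~\cite{DHH20,BI23}. For first-order logic with the H\"artig quantifier, ZFC
does not even decide whether the L\"owenheim number lies below $2^{\aleph_0}$;
see~\cite{HKPV91}, and~\cite{VW21} for the connection with large cardinals.
Gr\"adel, Otto and Rosen~\cite{GOR99} showed that this quantifier causes
undecidability already with two variables. Our method depends on the fact that all
counts in a Presburger quantifier are taken at the same element.

Several ideas in the proofs are borrowed. Kings and their court come from Gr\"adel,
Kolaitis and Vardi~\cite{GKV97}. Meeting degree requirements with fresh children is
the tree construction of~\cite{LT24}. Lemma~\ref{lem:rectangle} is a variant of the
Sierpi\'nski--Kuratowski characterisation of the alephs~\cite{Kur51} and may well be
folklore. That the H\"artig quantifier can single out successor and limit cardinals
is known when more variables are available; see, e.g.,~\cite{KV21}.

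\paragraph*{Organisation.}
Section~\ref{sec:arith} collects the cardinal arithmetic that we need.
Section~\ref{sec:logic} defines the logics and their normal form.
Section~\ref{sec:main} characterises the infinite models, and
Section~\ref{sec:results} derives the results above.
Section~\ref{sec:conclusion} lists some open questions.

\section{Presburger arithmetic over cardinals}
\label{sec:arith}

We work in ZFC. Cardinals may be finite. A \emph{limit cardinal} is an infinite
cardinal that is not of the form $\mu^+$, so $\aleph_0$ is one.

\paragraph*{Linear constraints.}
A \emph{term} has the form $a_0+a_1z_1+\dots+a_nz_n$ with all $a_i\in\bbN$.
A \emph{linear constraint} is $t=t'$, $t<t'$ or $t\equiv_d t'$, for terms $t,t'$ and
$d\geq 1$. Variables range over cardinals and terms are evaluated in cardinal
arithmetic. As in~\cite{LT24}, $t\equiv_d t'$ holds if both sides are finite and
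congruent modulo $d$, and $t=t+1$ says that $t$ is infinite.

A \emph{linear set} is a set $\{b+n_1p_1+\dots+n_kp_k : n_i\in\bbN\}$ of vectors
over $\bbN$, given by its base $b$ and its periods $p_i$. A \emph{box} is a product
of sets of the form $\{n\}$ or $\{n,n+1,\dots\}$. Every box is linear.

\begin{defi}
A \emph{shape} $S$ over a finite set $E$ consists of a set $I_S\subseteq E$, a total
preorder $\preceq_S$ on $I_S$, and a linear set $L_S\subseteq\bbN^{E\setminus I_S}$.
A vector $d$ of cardinals indexed by $E$ \emph{fits} $S$ if
\begin{itemize}
\item $d_e$ is infinite exactly for $e\in I_S$,
\item for $e,e'\in I_S$, we have $d_e\leq d_{e'}$ if and only if $e\preceq_S e'$, and
\item the restriction of $d$ to $E\setminus I_S$ is in $L_S$.
\end{itemize}
\end{defi}

\begin{lem}
\label{lem:shapes}
Let $\xi$ be a Boolean combination of linear constraints. Once we fix which variables
are infinite and how these are ordered, $\xi$ is equivalent to a computable Boolean
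combination of linear constraints on the finite variables. Hence one can compute
finitely many shapes such that the solutions of $\xi$ are the vectors that fit one of them.
\end{lem}
\begin{proof}
If an infinite variable occurs in a term with non-zero coefficient, then the term equals
the largest such variable. So every constraint involving such a term has a fixed truth
value. What remains defines a finite union of linear sets, effectively~\cite{GS66}.
\end{proof}

\paragraph*{Bounds.}
We need to distinguish a supremum that is attained from one that is not. For every
limit cardinal $\lambda$ we insert a new point $\lambda^-$ into the order of cardinals,
immediately below $\lambda$. For an infinite successor $\lambda=\mu^+$ we let
$\lambda^-=\mu$. The cardinals and the new points are called \emph{bounds}. A non-empty
set of cardinals has a least upper bound $\lub$ in this order. It is the maximum if
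there is one, and otherwise it is $\lambda^-$, where $\lambda$ is the usual supremum.
The following facts about cardinal-valued functions on a common non-empty set are immediate.
\begin{itemize}
\item[(B1)] If $f<g$ pointwise, then either $\lub f<\lub g$, or the two are equal and
are not a cardinal.
\item[(B2)] If $\lub(f_1+\dots+f_n)\geq s$ for a bound $s\geq\aleph_0^-$, then
$\lub f_i\geq s$ for some $i$.
\end{itemize}

For every infinite cardinal $\kappa$ we fix a non-decreasing unbounded map
$\ell_\kappa:\kappa\to\cf\kappa$. For $i<\cf\kappa$, the set
$\{\beta<\kappa:\ell_\kappa(\beta)\leq i\}$ is a proper initial segment of $\kappa$.
We denote its size by $\sigma_\kappa(i)$, so that $\sigma_\kappa(i)<\kappa$.

The next lemma explains why cofinalities are visible with two variables.

\begin{lem}
\label{lem:rectangle}
Let $A$ and $B$ be sets of infinite sizes $\kappa$ and $\lambda$, and let
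$R\subseteq A\times B$. Suppose that every row $R(u)=\{v:(u,v)\in R\}$ has size less
than $\lambda$, and that every set $A_v=\{u:(u,v)\notin R\}$ has size less than $\kappa$.
Then $\lub_{u}|R(u)|=\lambda^-$ and $\cf\kappa=\cf\lambda$.
\end{lem}
\begin{proof}
For a cardinal $\theta<\lambda$ let $A^\theta=\{u:|R(u)|<\theta\}$. We claim that
$|A^\theta|<\kappa$, which gives the first assertion. Suppose that $|A^\theta|=\kappa$.
Then the rows of the elements of $A^\theta$ cover $B$, so $\lambda\leq\kappa\cdot\theta$
and therefore $\theta<\lambda\leq\kappa$.

There is a set $B'\subseteq B$ of size $\theta$ such that $\bigcup_{v\in B'}A_v$ has
size less than $\kappa$. If $\theta<\cf\kappa$, any set of size $\theta$ will do.
Otherwise $\kappa$ is singular, and $B$ is a union of $\cf\kappa\leq\theta$ sets on
each of which $|A_v|$ is at most some fixed cardinal below $\kappa$. As $|B|>\theta$,
one of these sets has size at least $\theta$, and we take $B'$ inside it. Now any
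$u\in A^\theta$ outside $\bigcup_{v\in B'}A_v$ has $B'\subseteq R(u)$, a contradiction.

Let $\tau=\cf\lambda$. Then $A$ is the union of a non-decreasing chain, of length $\tau$,
of sets of size less than $\kappa$. If $\lambda$ is a limit, take the sets $A^\theta$
along a cofinal sequence. If $\lambda$ is a successor, identify $B$ with $\lambda$
and take the sets $\{u:R(u)\subseteq\beta\}\subseteq A_\beta$ for $\beta<\lambda$.
If the sizes of these sets are cofinal in the ordinal $\kappa$, then $\cf\kappa=\tau$.
Otherwise they are at most some $\nu<\kappa$, and $\kappa\leq\tau\cdot\nu$ gives
$\kappa\leq\tau$. The chain never stabilises and $\tau$ is regular, so also
$\tau\leq\kappa$. Thus $\kappa=\tau$, and again $\cf\kappa=\tau$.
\end{proof}

\section{Two-variable logics with Presburger quantifiers}
\label{sec:logic}

Vocabularies consist of unary and binary predicates, equality is available, and
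the only variables are $x$ and $y$.

\paragraph*{Presburger quantifiers.}
A \emph{Presburger quantifier} is a linear constraint whose variables are replaced by
counts $\#_y[\varphi_1],\dots,\#_y[\varphi_n]$. The value of $\#_y[\varphi_i]$ at an
element $x$ is the cardinality of the set of all $y$ that satisfy $\varphi_i(x,y)$.
The quantifier binds $y$, and the roles of $x$ and $y$ may be exchanged throughout it.
It is \emph{local} if every $\varphi_i$ has a conjunct $R(x,y)$ or $R(y,x)$, where the
predicate $R$ may depend on $i$. It is \emph{global} if $x$ is free in no $\varphi_i$.
We write $|A|$ for $\#_y[A(y)]$.

\paragraph*{The four logics.}
Each logic is built from atoms by Boolean connectives and the following quantifiers.
\begin{itemize}
\item $\pp$ allows all Presburger quantifiers.
\item $\glp$ allows the local and the global ones.
\item $\gp$ allows the local ones, and the global ones of the form
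$\#_y[\varphi(y)]\geq 1$.
\item $\cl$ allows the global ones, the counting quantifiers $\#_y[\varphi]\geq n$,
and $\#_y[\varphi]\ll\#_y[\psi]$, where $t\ll t'$ means that $t'$ is infinite and $t<t'$.
\end{itemize}

\begin{rem}
\label{rem:ninf}
On countable structures our semantics agrees with the $\fNinf$ semantics of~\cite{LT24}.
It also subsumes that semantics on all structures, because $t\leq t'$ holds in $\fNinf$
exactly when $t\leq t'$ or $t'=t'+1$ holds for cardinals. This translation keeps local
quantifiers local and global quantifiers global.
\end{rem}

\begin{rem}
\label{rem:constants}
In $\glp$ a constant can be simulated by a predicate $O$ with $|O|=1$. Conversely,
given one constant $c$ and the axiom $\forall x\,G(c,x)$ for a fresh predicate $G$,
every global quantifier can be evaluated as a local quantifier at $c$. Neither
translation changes the domain. Hence our results on model sizes and decidability for
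$\glp$ also hold for $\gp$ with one or more constants.
\end{rem}

\begin{rem}
\label{rem:singular}
Consider the $\glp$ sentence which states that $A$ is infinite, that $|B|<|A|$, and that
\[
\forall x\,\big(A(x)\to\exists y\,(R(y,x)\wedge B(y))\big)\ \wedge\
\forall x\,\big(B(x)\to \#_y[R(x,y)]<\#_y[R'(x,y)\wedge A(y)]\big).
\]
It makes $A$ a union of fewer than $|A|$ sets of size less than $|A|$. Conversely,
any such decomposition gives a model with $R'=B\times A$. So the sentence says that
$|A|$ is singular, and its least model has size $\aleph_\omega$.
\end{rem}

\paragraph*{The normal form.}
A \emph{frame} consists of a finite set $E$ of \emph{colours} with an involution
$e\mapsto\bar e$, a finite indexed family $\cS$ of shapes over $E$, and a Boolean
combination $\Gamma$ of linear constraints in variables $z_S$ for $S\in\cS$.
In addition, a frame is declared to be either \emph{open} or \emph{closed}.

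A \emph{graph} for the frame is a set of vertices, each with a shape from $\cS$,
together with a partial colouring $c$ of the ordered pairs of distinct vertices such
that $c(v,u)=\overline{c(u,v)}$. If the frame is closed, $c$ must be total.
The \emph{degree vector} $d(u)$ has the entries $d_e(u)=|\{v:c(u,v)=e\}|$.
The \emph{census} of the graph is the vector $z$ in which $z_S$ is the number of
vertices of shape $S$. A non-empty graph is a \emph{model} if every degree vector
fits the shape of its vertex and the census satisfies $\Gamma$.

\begin{lem}
\label{lem:normal}
From a $\pp$ sentence $\varphi$ one can compute a frame, and for each unary predicate
$U$ a set $\cS_U\subseteq\cS$, with the following property. Every model of $\varphi$
yields a model of the frame on the same domain, and conversely, in such a way that $U$
consists of the vertices with a shape in $\cS_U$. Moreover, we can ensure each of the following.
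\begin{enumerate}
\item If $\varphi\in\glp$, the frame is open.
\item If $\varphi\in\gp$, the frame is open and $\Gamma$ depends only on which $z_S$ are non-zero.
\item If $\varphi\in\cl$, every $L_S$ is a box.
\end{enumerate}
\end{lem}
\begin{proof}
We rename quantifiers from the inside out, much as in~\cite[Section~3]{LT24}.
A non-global quantifier $Q(x)$ is replaced by a fresh atom $q(x)$, with the axiom
$\forall x\,(q(x)\leftrightarrow Q(x))$. A global quantifier $Q$ inside another
quantifier is replaced by a fresh predicate $q$, applied to the variable bound by the
nearest enclosing quantifier. Its axiom says that $q$ holds everywhere if $Q$ is true,
and nowhere otherwise. We obtain a sentence $\gamma\wedge\forall x\,\psi(x)$ whose
models have as reducts exactly the models of $\varphi$. Here $\gamma$ is a Boolean
combination of global quantifiers, $\psi$ is a Boolean combination of atoms and of
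the renamed non-global quantifiers, and all counted formulas are quantifier-free.

As in~\cite{LT24}, a unary type $\pi$ fixes the atoms in $x$ alone, and a binary type
$\eta$ fixes the atoms $R(x,y)$ and $R(y,x)$ for $x\neq y$. The colours are the triples
$(\pi,\eta,\pi')$, and the involution exchanges $x$ and $y$. For (1) and (2) we omit
the colours in which $\eta$ makes all atoms false, since no local quantifier counts
them, and declare the frame open. Otherwise it is closed.

At an element of type $\pi$, each count in $\psi$ is a sum of entries of the degree
vector, plus possibly $1$ for $y=x$. So $\psi$ becomes a Boolean combination of linear
constraints on that vector. We add that $d_e=0$ for all colours $e$ not beginning with
$\pi$, and apply Lemma~\ref{lem:shapes}. The family $\cS$ consists of the resulting
shapes, each tagged with its $\pi$. The tags determine the sets $\cS_U$ and turn
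$\gamma$ into $\Gamma$. Items (1) and (2) follow. For (3), note that each comparison
$\ll$ has a fixed truth value once the infinite entries and their order are fixed.
Only comparisons of sums of entries with constants remain, and Boolean combinations
of these define finite unions of boxes.
\end{proof}

\section{The infinite models of a frame}
\label{sec:main}

We fix a frame $(E,\cS,\Gamma)$. Section~\ref{subsec:terms} defines skeletons and cores,
Section~\ref{subsec:char} shows that they describe the infinite models, and
Section~\ref{subsec:move} uses this to change the cardinals in a model.

\subsection{Terminology}
\label{subsec:terms}

Intuitively, a \emph{king} is a vertex whose shape occurs only finitely often.
The other vertices are sorted by their shape, by the colours they send to kings of
each shape, and by the colours they send to non-kings. The infinite classes are the cells.

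\begin{defi}
\label{def:skeleton}
A \emph{skeleton} consists of a set $\cK\subseteq\cS$ of \emph{royal} shapes and a
non-empty set of \emph{cells}. A cell is a triple $X=(S_X,J_X,N_X)$ with
$S_X\in\cS\setminus\cK$, $J_X\subseteq\cK\times E$ and $N_X\subseteq E$.
We write $I_X$, $\preceq_X$ and $L_X$ for the components of $S_X$. Every cell $X$ carries
\begin{itemize}
\item an infinite cardinal $\kappa_X$,
\item a vector $q_X$ that is the sum of a subset of the periods of $L_X$, and
\item a bound $s_{X,e}\geq\aleph_0$ for each $e\in I_X$.
\end{itemize}
For $e\notin I_X$ we let $s_{X,e}$ be $\aleph_0^-$ if $q_X(e)>0$, and $0$ otherwise.
We require the following.
\begin{itemize}
\item[(S1)] If $s_{X,e}\neq0$, then $e\in N_X$. If $e\preceq_X e'$, then
$s_{X,e}\leq s_{X,e'}$. If $e\prec_X e'$ and $s_{X,e}=s_{X,e'}$, then this bound is
not a cardinal.
\item[(S2)] For $S\in\cK$ let $m_{S,e}$ be the largest $\kappa_X$ with
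$(S,\bar e)\in J_X$, or $0$ if there is none. Then $m_{S,e}\neq0$ exactly for
$e\in I_S$, and these values are ordered according to $\preceq_S$.
\item[(S3)] For each cell $X$ and each $e\in N_X$ there is a cell $Y$, the
\emph{partner} of $(X,e)$, such that $\bar e\in N_Y$, $s_{X,e}\leq\kappa_Y$, and one of
the following holds:
\begin{itemize}
\item[(a)] $\kappa_X\leq\kappa_Y$;
\item[(b)] $\kappa_Y<\kappa_X\leq s_{Y,\bar e}$;
\item[(c)] $\cf\kappa_X\leq\kappa_Y<\kappa_X$ and $s_{Y,\bar e}=\kappa_X^-$.
\end{itemize}
\item[(S4)] If the frame is closed, then for all cells $X,Y$, possibly equal, there is a
colour $e=f(X,Y)$ such that $s_{Y,\bar e}\geq\kappa_X$ and either
$s_{X,e}\geq\kappa_Y$, or $s_{X,e}=\kappa_Y^-$ and $\cf\kappa_X=\cf\kappa_Y$.
\end{itemize}
The \emph{marked} cardinals are $\aleph_0$, all $\kappa_X$, all infinite cardinals of
the form $s_{X,e}$, and all limit cardinals $\lambda$ such that $\lambda^-$ is of the
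form $s_{X,e}$.
\end{defi}

Here $\kappa_X$ is the size of $X$ and $s_{X,e}$ measures how large its $e$-degrees are.
Condition (S3) says that the edges that $X$ needs can be received somewhere.
Condition (S4) provides a colour for the pairs that are left over.
Note that the numbers of cells and of marked cardinals have bounds computable from the frame.

\begin{defi}
\label{def:core}
A \emph{core} for a skeleton is a finite, possibly empty, graph $C$ that satisfies the
conditions below. Its vertices of royal shape are \emph{kings}, and the others are
\emph{courtiers}. For $u\in C$ of shape $S$, let $d^C(u)$ be its degree vector in $C$
restricted to $E\setminus I_S$.
\begin{itemize}
\item[(C1)] Every royal shape occurs in $C$, and $d^C(u)\in L_S$ for every king $u$ of shape $S$.
\item[(C2)] Every courtier $u$ has the shape $S_X$ of some cell $X$. There is
$b_u\in\bbN^{E\setminus I_X}$ with $d^C(u)+b_u\in L_X$ such that $b_u(e)>0$ only if
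$\bar e\in N_Y$ for some cell $Y$.
\item[(C3)] For every cell $X$ there is a partial map $p_X$ from the kings to $E$, total
if the frame is closed, such that $J_X$ is the set of all pairs
$(\text{shape of }k,\ p_X(k))$. There is also $b_X\in\bbN^{E\setminus I_X}$, with support
exactly $N_X\setminus I_X$, such that $b_X+(|p_X^{-1}(e)|)_{e\notin I_X}\in L_X$.
\item[(C4)] Let $z_S$ be the number of vertices of shape $S$ in $C$ plus
$\sum_{X:S_X=S}\kappa_X$. Then $z$ satisfies $\Gamma$.
\end{itemize}
We call $z$ the \emph{census} of the skeleton with this core.
\end{defi}

\subsection{The characterisation of the infinite models}
\label{subsec:char}

\begin{thm}
\label{thm:char}
A vector $z$ is the census of an infinite model of the frame if and only if it is the
census of a skeleton with a core.
\end{thm}
\begin{proof}
\textbf{(only if)} Take an infinite model. Let $\cK$ be the set of shapes that occur a
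finite, non-zero number of times, and call their vertices kings. To every other vertex $u$
assign the triple $(S,J,N)$, where $S$ is its shape, $J$ contains the pairs $(T,e)$ such
that $u$ has an $e$-edge to a king of shape $T$, and $N$ contains the colours of the edges
from $u$ to non-kings. The cells are the triples that occur infinitely often.
Let $V_X$ be the set of vertices with triple $X$, and let $\kappa_X=|V_X|$.
The vertices outside all $V_X$ form a finite graph $C$.

\emph{The core and (S2).}
If $(S,\bar e)\in J_X$, then one of the finitely many kings of shape $S$ has $\kappa_X$
many $e$-edges into $V_X$, and so $e\in I_S$. Hence for $e\notin I_S$ we have
$m_{S,e}=0$, and all $e$-edges of these kings stay in $C$. This gives (C1).
For $e\in I_S$ it follows that $m_{S,e}$ is the largest $e$-degree of a king of shape $S$,
so (S2) holds by (B1). A courtier has a shape that occurs infinitely often, and hence is
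the shape of a cell. For (C2), let $b_u$ count its edges that leave $C$.
For (C3), read $p_X$ and $b_X$ off any member of $V_X$, with $b_X$ counting its edges to
non-kings. The vector in (C4) is the census of the model.

\emph{The bounds and (S1).}
Fix a cell $X$. For each $u\in V_X$, write the finite part of $d(u)$ as the base of $L_X$
plus a combination of its periods. Let $q_X$ be the sum of the periods whose coefficients
are unbounded on $V_X$. For $e\notin I_X$, then, $q_X(e)>0$ if and only if $d_e$ is
unbounded on $V_X$.

For $T\notin\cK$, call $(T,e)$ \emph{frequent} for $X$ if $\kappa_X$ members of $V_X$ have
an $e$-edge to a vertex of shape $T$. Call $u\in V_X$ \emph{typical} if $(T,e)$ is frequent
whenever $u$ has an $e$-edge to a non-king of shape $T$. Fewer than $\kappa_X$ members of
$V_X$ are not typical.

Call $e\in I_X$ \emph{large} for $X$ if $\lub d_e\geq\kappa_X$, where the $\lub$ is taken
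over \emph{all} vertices of shape $S_X$. In that case let $s_{X,e}$ be this $\lub$.
For the other $e\in I_X$, let $s_{X,e}$ be the $\lub$ of $d_e$ over the typical members
of $V_X$.

If $s_{X,e}\neq0$, then some member of $V_X$ has more $e$-edges than there are kings,
so $e\in N_X$. Now let $e\preceq_X e'$. If $e$ is large, then so is $e'$. If only $e'$ is
large, then $s_{X,e}<\kappa_X\leq s_{X,e'}$. Otherwise both bounds are taken over the same
set, so $s_{X,e}\leq s_{X,e'}$, and (B1) applies when $e\prec_X e'$. This proves (S1).

\emph{Condition (S3).}
Let $e\in N_X$. If $e$ is large for $X$, let $Y$ be a largest cell with $\bar e\in N_Y$.
One exists because the members of $V_X$ have infinitely many $e$-edges. Every non-king has
$e$-degree at most $\kappa_Y$, so $\kappa_X\leq s_{X,e}\leq\kappa_Y$ and (a) holds.

Suppose that $e$ is not large. For $T\notin\cK$, let $Z_T$ be the set of vertices of shape
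$T$ that have an $\bar e$-edge to a non-king. If $(T,e)$ is frequent for $X$, then $Z_T$ is
infinite. Indeed, if it were finite, one of its members would have infinite
$\bar e$-degree. Then $\bar e\in I_T$, and $Z_T$ would contain all of the infinitely many
vertices of shape $T$.

Since $e\in N_X$ and typical vertices exist, some $(T,e)$ is frequent. Choose one with
$|Z_T|$ maximal. Membership of $Z_T$ depends only on the triple of a vertex, so there is a
cell $Y$ with $V_Y\subseteq Z_T$ and $\kappa_Y=|Z_T|$. We have $S_Y=T$ and
$\bar e\in N_Y$. Typical members of $V_X$ have $e$-degree at most $\kappa_Y$, so
$s_{X,e}\leq\kappa_Y$. (For $e\notin I_X$ this inequality is trivial.)

If $\kappa_X\leq\kappa_Y$, then (a) holds. Otherwise we use
$\sum_{v\in Z_T}d_{\bar e}(v)\geq\kappa_X$, a sum with $\kappa_Y<\kappa_X$ terms.
Let $s$ be the $\lub$ of its terms. Either $s\geq\kappa_X$, or $\kappa_X$ is singular,
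$\cf\kappa_X\leq\kappa_Y$ and $s=\kappa_X^-$. In both cases $s>\kappa_Y$, so $\bar e$ is
in $I_Y$, it is large for $Y$, and $s_{Y,\bar e}\geq s$. Thus (b) or (c) holds.

\emph{Condition (S4).}
Let the frame be closed, and let $A$ and $B$ be the sets of typical members of $V_X$ and
$V_Y$. Let $D=\{e:s_{Y,\bar e}\geq\kappa_X\}$, and let $R$ be the set of pairs in
$A\times B$ with a colour in $D$. For $v\in B$ and $e\notin D$, the degree $d_{\bar e}(v)$
is finite or at most $s_{Y,\bar e}$, and hence is less than $\kappa_X$.
So fewer than $\kappa_X$ elements $u\in A$ have $(u,v)\notin R$.
By Lemma~\ref{lem:rectangle}, either some row of $R$ has size $\kappa_Y$, or the row sizes
have $\lub$ equal to $\kappa_Y^-$ and $\cf\kappa_X=\cf\kappa_Y$. By (B2), for some
$e\in D$ the $\lub$ of $d_e$ over $A$ is at least $\kappa_Y$ in the first case, and at
least $\kappa_Y^-$ in the second. The bound $s_{X,e}$ is at least this $\lub$, by
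definition if $e\in I_X$ and by the choice of $q_X$ otherwise. So we can take $f(X,Y)=e$.

\medskip
\textbf{(if)} Take a skeleton with a core $C$. The model consists of $C$ and of a set
$V_X=\{X\}\times\kappa_X$ of vertices of shape $S_X$ for each cell $X$. It therefore has the
required census, which satisfies $\Gamma$. Assign each courtier to a cell as in (C2).
A non-king \emph{belongs} to $X$ if it is in $V_X$ or is a courtier assigned to $X$.
It remains to colour the pairs that do not lie within $C$.

\emph{Step 1: The kings.}
Split $V_X$ into parts of size $\kappa_X$, one for each shape-preserving permutation $\tau$
of the kings. For $u$ in the part of $\tau$ and a king $k$, let $c(u,k)=p_X(\tau(k))$ if
this is defined. Each king of shape $S$ now has $\kappa_X$ many $e$-edges into $V_X$ if
$(S,\bar e)\in J_X$, and none otherwise. By (S2) and (C1), its degree vector fits $S$.

The remaining pairs consist of two non-kings that are not both courtiers.
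We call these pairs \emph{free}.

\emph{Step 2: A provisional colouring.}
If the frame is open, we leave the free pairs uncoloured for now. Suppose that it is closed.
The \emph{level} of $u=(X,\alpha)$ is the ordinal $\ell(u)=\ell_{\kappa_X}(\alpha)$.
Order the non-kings linearly, with the courtiers first and the rest by level, breaking ties
arbitrarily. If $u\in V_X$, and $v$ is earlier than $u$ and belongs to $Y$, give $(u,v)$ the
colour $f(X,Y)$.

By (S4), the colour of this edge as seen from $v$ is in $I_Y$. If its colour $e$ as seen
from $u$ is not in $I_X$, we call the edge \emph{tight} at $u$. By (S4) this happens only
when $q_X(e)>0$ and $\kappa_Y=\cf\kappa_X=\aleph_0$. Then at most
$|C|+\sigma_{\aleph_0}(\ell(u))$ vertices that belong to $Y$ precede $u$. So only finitely
many edges are tight at $u$, and they all lead to courtiers or into countable cells.
Let $n(u)$ be one more than their number. In an open frame, $n(u)=1$.

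\emph{Step 3: Quotas.}
Let $u$ belong to $X$. We define the number $t_e(u)$ of $e$-edges that $u$ is to have on
free pairs. For $e\notin I_X$, let $t_e(u)=b_u(e)$ if $u$ is a courtier, and
$t_e(u)=b_X(e)+n(u)\,q_X(e)$ otherwise.

For every uncountable marked limit cardinal $\lambda$, choose cardinals
$g_\lambda(u)<\lambda$ for all non-kings $u$ such that the following hold for each cell $X$.
\begin{itemize}
\item[(G1)] $g_\lambda(u)$ is at least every marked cardinal below $\lambda$.
\item[(G2)] If $u\in V_X$ and $\cf\kappa_X=\cf\lambda$, then
$g_\lambda(u)\geq\sigma_\lambda(\ell(u))$.
\item[(G3)] If $\cf\lambda\leq\kappa_X$, then for every cardinal $\mu<\lambda$ there are
$\kappa_X$ vertices $u\in V_X$ with $g_\lambda(u)>\mu$.
\end{itemize}
For (G3), split $V_X$ into $\cf\lambda$ parts of size $\kappa_X$ and give them values cofinal
in $\lambda$. All three conditions are lower bounds, so a pointwise maximum meets them together.

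Now let $e\in I_X$. If $s_{X,e}$ is a cardinal, let $t_e(u)=s_{X,e}$. Otherwise
$s_{X,e}=\lambda^-$ for an uncountable limit $\lambda$. We then let $t_e(u)$ be the
$(k+1)$-st successor of $g_\lambda(u)$, where $k$ is the number of colours $e'\prec_X e$.
In both cases,
\begin{equation}
\label{eq:quota}
\aleph_0\leq t_e(u)\leq s_{X,e},\qquad\text{and}\qquad
t_e(u)\geq\mu\ \text{ for every marked }\mu\leq s_{X,e}.
\end{equation}
By (S1) and (G1), the infinite quotas of $u$ are ordered according to $\preceq_X$.
Only finitely many pairs at $u$ are not free. So by (C2) and (C3), the degree vector of $u$
fits $S_X$ if $u$ meets all its quotas exactly.

The provisional colouring exceeds no infinite quota. As there are finitely many cells, it
suffices to check this for the edges coloured $e=f(X,Y)$, for fixed $X$ and $Y$.
An earlier end $v$ has at most $\kappa_X$ of them, and $\kappa_X\leq t_{\bar e}(v)$ by (S4)
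and~\eqref{eq:quota}. The same argument applies to a later end $u$ if
$s_{X,e}\geq\kappa_Y$. Otherwise $s_{X,e}=\kappa_Y^-$ and $\cf\kappa_X=\cf\kappa_Y$, and $u$
has at most $|C|+\sigma_{\kappa_Y}(\ell(u))<\kappa_Y$ such edges. If $\kappa_Y$ is a
successor, this is at most $\kappa_Y^-=t_e(u)$. If $\kappa_Y$ is an uncountable limit, it is
at most $t_e(u)$ by (G2). If $\kappa_Y=\aleph_0$, then $e\notin I_X$.

\emph{Step 4: Recolouring.}
Split each $V_X$ into \emph{generations} $V_X^1,V_X^2,\dots$ of size $\kappa_X$.
The courtiers form generation $0$. The vertices of generation $n$ act in round $n$, for
$n=0,1,2,\dots$.

Let $u$ belong to $X$ and to generation $n$. Its \emph{demand} for $e\in I_X$ is $t_e(u)$.
Its demand for $e\notin I_X$ is $t_e(u)$ minus the number of $e$-edges that it has on free
pairs at the start of the round. Step~5 shows that this is not negative. For each $e$ with
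positive demand we fix a cell $Y$. If $u$ is a courtier and $e\notin I_X$, we take $Y$ from
(C2). In all other cases $e\in N_X$ by (S1) and (C3), and we take the partner of $(X,e)$.
Thus $\bar e\in N_Y$ and the demand is at most $\kappa_Y$. We give $(u,e)$ a \emph{pool} of
$\kappa_Y$ vertices in $V_Y$, in one of two ways.
\begin{itemize}
\item \emph{Upward}, if $u$ is a courtier or $\kappa_X\leq\kappa_Y$. At most $\kappa_Y$ pairs
$(u,e)$ need such a pool in $V_Y$ in this round. We give them pairwise disjoint subsets of
$V_Y^{n+1}$.
\item \emph{Downward}, if $u=(X,\alpha)$ and $\kappa_Y<\kappa_X$. The pool is
$\{v\in V_Y:\alpha<t_{\bar e}(v)\}$. In case (b) of (S3) this is all of $V_Y$,
by~\eqref{eq:quota}. In case (c) it has size $\kappa_Y$, by (G3) for the cell $Y$ and the
singular cardinal $\kappa_X$. In both cases $\bar e\in I_Y$.
\end{itemize}
The vertex $u$ \emph{chooses} from the pool as many vertices $v$ as it demands, and each pair
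$(u,v)$ is recoloured with $e$. If the choice is upward, $u$ becomes the \emph{parent} of $v$.
Every vertex has at most one parent. We require that $u$ chooses disjoint sets for different
colours, and that it chooses neither its parent nor the other end of an edge that is tight at
$u$. This is possible because it excludes only finitely many vertices, and because finitely
many sets of infinite size $\kappa_Y$ have pairwise disjoint subsets of size $\kappa_Y$.

No pair is recoloured twice. If $u$ and $v$ chose each other, the two choices could not both
be downward, so one of the two vertices would have chosen its parent. Hence the colouring
after all rounds is well defined.

\emph{Step 5: The quotas are met.}
Let $u$ belong to $X$, and first let $e\in I_X$. The choices of $u$ give it $t_e(u)$ many
$e$-edges. Each of its other $e$-edges on free pairs is provisional, leads to its parent, or
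comes from a downward choice of $u$ by some $(X',\alpha)$ with $\alpha<t_e(u)$. There are at
most $t_e(u)$ edges of each kind, so the total is $t_e(u)$.

Now let $e\notin I_X$. Downward choices of $u$ by other vertices never change the number of
$e$-edges at $u$. They create only colours in $I_X$ at $u$, and they come from uncountable
cells, so they overwrite no edge that is tight at $u$. Hence at the start of its round, every
$e$-edge of $u$ on a free pair is tight at $u$ or leads to its parent. A courtier has no such
edges, so let $u\in V_X$. If $q_X(e)>0$, there are at most $n(u)\leq t_e(u)$ of them.
If $q_X(e)=0$, only the edge to the parent can have colour $e$, and in that case $e\in N_X$
and $t_e(u)=b_X(e)\geq1$. So the demand is never negative. The choices of $u$ overwrite none
of these edges and bring their number to exactly $t_e(u)$. After that, $u$ is affected only
by downward choices.
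\end{proof}

\subsection{Changing the cardinals}
\label{subsec:move}

Let $\fC$ be the class of infinite cardinals with the six relations
\begin{equation}
\label{eq:six}
\kappa<\lambda,\quad \kappa=\aleph_0,\quad \kappa=\lambda^+,\quad
\kappa\text{ is a limit},\quad \cf\kappa\leq\lambda,\quad \cf\kappa=\cf\lambda.
\end{equation}
A map from a set of infinite cardinals into $\fC$ is a \emph{homomorphism} if it preserves
these relations. It need not preserve their negations. It is a \emph{weak homomorphism} if it
preserves the first five.

\begin{lem}
\label{lem:transfer}
Take a skeleton with a core, and a homomorphism $h$ defined on its marked cardinals. Replace
each marked cardinal $\mu$ by $h(\mu)$, and $\lambda^-$ by $h(\lambda)^-$ for each marked
limit $\lambda$. The result is a skeleton with the same core, and its census is obtained by
applying $h$ to the infinite entries of the old one. If the frame is open, a weak
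homomorphism suffices.
\end{lem}
\begin{proof}
The replacement is strictly increasing on the bounds involved. It fixes $\aleph_0$ and
$\aleph_0^-$, and maps non-cardinals to non-cardinals. It preserves each equation
$s_{X,e}=\kappa_Y^-$, whether $\kappa_Y$ is a limit or a successor. Apart from this, the
conditions (S1)--(S4) use only $\cf\kappa_X\leq\kappa_Y$ in (S3) and
$\cf\kappa_X=\cf\kappa_Y$ in (S4), and (S4) is void for open frames. Conditions (C1)--(C3) do
not mention the cardinals. Condition (C4) is preserved by Lemma~\ref{lem:shapes}.
\end{proof}

A \emph{scale} is a sequence of ordinals $0=\alpha_0<\dots<\alpha_n$ with
$\alpha_i=\alpha_{i-1}+\delta_i$, where each \emph{step} $\delta_i$ is $1$, $\omega$, or
$\omega_{\alpha_j}$ for some $0<j<i$ with $\delta_j=1$. All its members are in $\Omega$.
The cofinality of $\aleph_{\alpha_i}$ is $\aleph_{\alpha_i}$, $\aleph_0$ or
$\aleph_{\alpha_j}$, respectively. There are finitely many scales of each length, and the
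relations~\eqref{eq:six} between the cardinals $\aleph_{\alpha_i}$ can be computed from the
list of steps.

\begin{lem}
\label{lem:scale}
Let $M$ be a set of cardinals $\aleph_0=\mu_0<\dots<\mu_n$ that is closed under $\cf$.
\begin{enumerate}
\item There is a scale such that $h(\mu_i)=\aleph_{\alpha_i}$ is a homomorphism and
$h(\mu_i)\leq\mu_i$ for all $i$.
\item There is a scale with steps $1$ and $\omega$ only, such that
$h(\mu_i)=\aleph_{\alpha_i}$ is a weak homomorphism and $h(\mu_i)\leq\mu_i$ for all $i$.
\item If $\aleph_\omega\in M$, there are homomorphisms $h$ on $M$ with $h(\aleph_\omega)$
arbitrarily large.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Let $\delta_i=1$ if $\mu_i$ is a successor. Let $\delta_i=\omega_{\alpha_j}$ if $\mu_i$
is a limit and $\cf\mu_i=\mu_j$ is a successor. Let $\delta_i=\omega$ otherwise, which
includes the case that $\cf\mu_i$ is weakly inaccessible. The first four relations are
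clearly preserved. For all $\mu\in M$,
\[
\cf h(\mu)=
\begin{cases}
h(\cf\mu)&\text{if $\cf\mu$ is a successor cardinal},\\
\aleph_0&\text{otherwise}.
\end{cases}
\]
So $\cf h(\mu)$ depends only on $\cf\mu$ and is at most $h(\cf\mu)$. Hence the last two
relations are preserved too.

We prove $h(\mu_i)\leq\mu_i$ by induction. Write $\mu_{i-1}=\aleph_\beta$ and
$\mu_i=\aleph_{\beta+\delta}$. As $\alpha_{i-1}\leq\beta$, it suffices to show that
$\delta_i\leq\delta$. This is clear if $\mu_i$ is a successor. If it is a limit, then
$\delta\geq\cf\delta=\cf\mu_i$. Writing $\cf\mu_i=\mu_j$, we have $\mu_j\geq\omega$, and
$\mu_j\geq\omega_{\alpha_j}$ by induction when $j<i$.

(2) Use the step $1$ at successors and $\omega$ at all limits. The relation
$\cf\kappa\leq\lambda$ is preserved, because it means $\kappa\leq\lambda$ for successors
$\kappa$, while limits are mapped to cardinals of cofinality $\aleph_0$. The rest is as in (1).

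(3) Follow the recursion in (1), but use the step $\gamma+\omega$ at $\aleph_\omega$, for an
arbitrary ordinal $\gamma$. The formula for $\cf h(\mu)$ remains valid.
\end{proof}

\section{Spectra, least models and satisfiability}
\label{sec:results}

\subsection{The infinite spectra}

Let $\varphi$ be a sentence with distinguished unary predicates $U_1,\dots,U_k$.
Its \emph{infinite spectrum} is the class of tuples $(|U_1|,\dots,|U_k|)$ of infinite
cardinals that occur in its models. A formula is \emph{existential positive} if it is built
from atoms, including equalities, by $\wedge$, $\vee$ and $\exists$.

\begin{thm}
\label{thm:spectra}
For a class of $k$-tuples of infinite cardinals, the following are equivalent.
\begin{enumerate}
\item It is the infinite spectrum of a $\pp$ sentence.
\item It is definable in $\fC$ by an existential positive formula.
\item It is the infinite spectrum of a $\cl$ sentence.
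\end{enumerate}
\end{thm}
\begin{proof}
Trivially (3) implies (1). To see that (1) implies (2), pass to a frame by
Lemma~\ref{lem:normal}. Consider a skeleton with a core whose census makes all $|U_i|$
infinite. Each $|U_i|$ is then a marked cardinal. Take one variable for each marked cardinal,
and write down all the relations~\eqref{eq:six} that hold between them. Equate the $i$-th
free variable with the variable for $|U_i|$, and quantify the variables for the marked
cardinals existentially. By Lemma~\ref{lem:transfer} and Theorem~\ref{thm:char}, every tuple
that satisfies this formula is in the spectrum. By Theorem~\ref{thm:char}, every tuple in the
spectrum satisfies such a formula. The number of marked cardinals is bounded, so only finitely
many formulas arise, and we take their disjunction.

To see that (2) implies (3), put the formula in prenex form and represent each variable by the
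size of a unary predicate that is required to be infinite. We replace each atom by a sentence
with its own fresh binary predicates, which can be interpreted so as to satisfy the sentence
exactly when the atom is true. The atoms $|A|=|B|$ and $|A|<|B|$ are global quantifiers.
The two cofinality relations are expressed as follows.
\begin{itemize}
\item $\cf|A|\leq|B|$: every element of $A$ has an $R$-predecessor in $B$, and every element of
$B$ has fewer than $|A|$ many $R$-successors in $A$.
\item $\cf|A|=\cf|B|$: the relation $R\cap(A\times B)$ satisfies the hypotheses of
Lemma~\ref{lem:rectangle}. By that lemma the cofinalities are then equal. Conversely, if they
are equal, identify $A$ and $B$ with their sizes $\kappa$ and $\lambda$, and let $R(u,v)$ hold
when $\ell_\lambda(v)\leq\ell_\kappa(u)$.
\end{itemize}
For the other three relations, let $r(x)=\#_y[R(x,y)\wedge A(y)]$, and define $r'(x)$
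likewise from $R'$. We state that $R(x,y)\vee R(y,x)$ and $r(x)\ll|A|$ for all $x,y\in A$.
This holds if $R$ is the relation $\geq$ of a well-order of $A$ of type $|A|$. Whenever it
holds, Lemma~\ref{lem:rectangle} applies to $R\cap(A\times A)$ and gives
$\lub_{x\in A}r(x)=|A|^-$. So it suffices to add the following, for all $x\in A$.
\begin{itemize}
\item For $|A|=\aleph_0$: the count $r(x)$ is finite, that is, $\neg(\#_y[y\neq y]\ll r(x))$.
\item For $|A|=|B|^+$: we have $|B|<|A|$ and $\neg(|B|\ll r(x))$.
\item For $|A|$ an uncountable limit: we have $r(x)\ll r'(x)\ll|A|$.
\end{itemize}
Being a limit is the disjunction of the first and the last case.
\end{proof}

\subsection{The least models}

\begin{thm}
\label{thm:least}
The cardinal $\aleph_\alpha$ is the least size of a model of some sentence
\begin{enumerate}
\item of $\gp$ if and only if $\alpha<\omega$;
\item of $\glp$, or of $\gp$ with one constant, if and only if $\alpha<\omega^2$;
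\item of $\pp$, or of $\cl$, if and only if $\alpha\in\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
\textbf{(only if)} We pass to a frame by Lemma~\ref{lem:normal}. For (3), apply
Theorem~\ref{thm:char} to a model of the least size $\kappa=\aleph_\alpha$. Then $\kappa$ is
the largest $\kappa_X$, so it is marked. Let $M$ consist of the marked cardinals and their
cofinalities, and take $h$ from Lemma~\ref{lem:scale}(1). Lemma~\ref{lem:transfer} and
Theorem~\ref{thm:char} give a model of size $h(\kappa)\leq\kappa$. So $\kappa=h(\kappa)$ and
$\alpha\in\Omega$. For (2) the frame is open, so we may use Lemma~\ref{lem:scale}(2) instead,
and we get $\alpha<\omega^2$. Remark~\ref{rem:constants} covers the constant.

For (1) we unravel as in~\cite{LT24}. Take any model. For each vertex $u$, obtain $d'(u)$ from
$d(u)$ by replacing its distinct infinite values, in increasing order, with
$\aleph_0,\aleph_1,\dots$. This vector fits the same shape. We build a forest whose nodes are
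copies of vertices, starting with one root for each shape that occurs. For each colour $e$, a
copy of $u$ is joined by $e$-edges to $d'_e(u)$ children, all copies of one $e$-neighbour of
$u$. We use one child fewer if $d'_e(u)$ is finite and the edge to the parent has colour $e$.
The forest is a model by Lemma~\ref{lem:normal}(2), and its size is at most $\aleph_{|E|}$.

\textbf{(if)} For (1), state that some element has $\alpha+1$ infinite, strictly increasing
counts $\#_y[R_i(x,y)]$. For (2), write $\alpha=\omega\cdot m+n$. State that $A_0$ is infinite
and $|A_0|<\dots<|A_{m+n}|$, and use Remark~\ref{rem:singular} to make $|A_1|,\dots,|A_m|$
singular.

For (3) we define by induction an existential positive formula $\chi_\alpha(\kappa)$ whose least
solution in $\fC$ is $\aleph_\alpha$, with witnesses at most $\aleph_\alpha$. Let
$\chi_0(\kappa)$ be $\kappa=\aleph_0$, and let
\begin{align*}
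\chi_{\alpha+1}(\kappa)&:=\ \exists\mu\,\big(\chi_\alpha(\mu)\wedge\mu<\kappa\big),\\
\chi_{\alpha+\omega}(\kappa)&:=\ \chi_{\alpha+1}(\kappa)\wedge\kappa\text{ is a limit},\\
\chi_{\alpha+\omega_{\beta+1}}(\kappa)&:=\ \chi_{\alpha+\omega}(\kappa)\wedge
\exists\mu\,\exists\nu\,\big(\chi_\beta(\mu)\wedge\nu=\mu^+\wedge\cf\kappa=\cf\nu\big).
\end{align*}
The first two clauses are clearly correct. A solution of the third has the form
$\aleph_{\alpha+\delta}$ for a limit ordinal $\delta$ with $\cf\delta=\nu\geq\aleph_{\beta+1}$.
So $\delta\geq\omega_{\beta+1}$, and $\delta=\omega_{\beta+1}$ does give a solution.
Finally, translate $\chi_\alpha$ into $\cl$ as in Theorem~\ref{thm:spectra}. The translation
needs no elements outside the sets that represent the variables, so its least model has size
$\aleph_\alpha$.
\end{proof}

The \emph{Hanf number} of a logic is the least $\kappa$ such that every sentence with a model
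of size at least $\kappa$ has arbitrarily large models.

\begin{cor}
The L\"owenheim number is $\aleph_\omega$ for $\gp$, $\aleph_{\omega^2}$ for $\glp$ and for
$\gp$ with one constant, and $\Theta$ for $\cl$ and $\pp$. The Hanf number of $\cl$ and of
$\pp$ is $\aleph_\omega$.
\end{cor}
\begin{proof}
For the L\"owenheim numbers it remains to see that $\sup\Omega=\Theta$. The ordinals below
$\Theta$ are closed under addition and under $\beta\mapsto\omega_{\beta+1}$, so
$\sup\Omega\leq\Theta$. The sequence $\beta_0=0$, $\beta_{n+1}=\omega_{\beta_n+1}$ lies in
$\Omega$, and its supremum is a fixed point of the aleph function. So $\sup\Omega\geq\Theta$.

Given a model of size at least $\aleph_\omega$, argue as in Theorem~\ref{thm:least}(3), but
add $\aleph_\omega$ to $M$ and use Lemma~\ref{lem:scale}(3). This gives arbitrarily large
models. On the other hand, $\{\aleph_n\}$ is existentially and positively definable in $\fC$
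for each finite $n$. So some satisfiable $\cl$ sentence has only models of size $\aleph_n$.
\end{proof}

\subsection{The satisfiability problem}

We use two results about finite structures.

\begin{thm}
\label{thm:known}
\leavevmode
\begin{enumerate}
\item \cite[Theorem~5]{BLPT26} It is decidable whether a $\glp$ sentence without congruences
has a finite model in which all binary predicates are irreflexive.
\item \cite{KT15,BLT25} Given a $\cc$ sentence and unary predicates $U_1,\dots,U_k$, one can
compute a Presburger formula that defines the set of tuples $(|U_1|,\dots,|U_k|)$ occurring in
its finite models.
\end{enumerate}
\end{thm}

Call a frame \emph{tame} if it is open or all its linear sets are boxes.

\begin{lem}
\label{lem:finite}
It is decidable whether a tame frame has a finite model.
\end{lem}
\begin{proof}
Use a unary predicate for each shape and a binary predicate $R_e$ for each colour. We may
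discard the shapes with $I_S\neq\emptyset$. If all linear sets are boxes, everything except
$\Gamma$ is expressible in $\cc$, and Theorem~\ref{thm:known}(2) applies.

If the frame is open, we allow any number of auxiliary elements without a shape. Guarded axioms
state that each element has at most one shape and some element has one, that the $R_e$ are
disjoint and join only elements with shapes, and that $R_{\bar e}$ is the converse of $R_e$.
If $L_S$ has base $b$ and periods $p_j$, we require at each element of shape $S$ that
\[
\#_y[R_e(x,y)]=b(e)+\sum_j p_j(e)\cdot\#_y[Q_j(x,y)]\qquad\text{for all }e\in E,
\]
where the $Q_j$ are fresh. Finally, $\Gamma$ is a Boolean combination of global quantifiers.
We remove its congruences by representing quotients and remainders as the sizes of fresh unary
predicates. The auxiliary elements leave enough room for all the fresh predicates.
Now Theorem~\ref{thm:known}(1) applies.
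\end{proof}

\begin{thm}
\label{thm:sat}
Over arbitrary structures, satisfiability is decidable for $\glp$, for $\gp$ with constants,
and for $\cl$. For $\pp$ it is r.e.-complete.
\end{thm}
\begin{proof}
Compute the frame of Lemma~\ref{lem:normal}. For the first three logics it is tame, using
Remark~\ref{rem:constants}. By Theorem~\ref{thm:char} and Lemmas~\ref{lem:transfer}
and~\ref{lem:scale}(1), the frame has an infinite model if and only if there is a skeleton with
a core whose marked cardinals are among the $\aleph_{\alpha_i}$ of a scale. The length of this
scale has a computable bound. There are finitely many such skeletons, and we can list them,
since (S1)--(S4) can be checked from the steps of the scale.

Fix a skeleton from the list. The degree conditions in (C1) and (C2) confine the degree vector
of each vertex of a core to a computable finite union of linear sets, which depends only on its
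shape. If all $L_S$ are boxes, we get unions of boxes. Indeed, the coordinates in $I_S$ are
unconstrained, and the vector $b_u$ only allows certain coordinates to be lowered independently.

All the other conditions form a Presburger condition on the census of the graph $C$. For (C3),
quantify over $b_X$ and over the number of kings of each shape that $p_X$ maps to each colour.
For (C4), use Lemma~\ref{lem:shapes}. After quantifier elimination, the non-empty cores
correspond to the finite models of a computable frame, which is tame if the original frame is.
Whether the empty graph is a core can be checked directly.

Thus satisfiability reduces to the question of whether one of finitely many frames, including
the original one, has a finite model. This is decidable for tame frames by
Lemma~\ref{lem:finite}, and it is recursively enumerable in general.

Hardness for $\pp$ follows from Hilbert's tenth problem, as in~\cite{BOPT21}. A sentence can
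state that the domain is finite, and sums of sizes of predicates are given by global
quantifiers. To express $|D|=|A|\cdot|B|$, state that every element of $A$ has exactly $|B|$
many $R$-successors in $D$, and that every element of $D$ has exactly one $R$-predecessor in $A$.
\end{proof}

By Remark~\ref{rem:ninf}, the statements about $\glp$, $\gp$ with constants and $\pp$ also hold
for the $\fNinf$ semantics. Moreover, Theorem~\ref{thm:sat} shows in ZFC that the satisfiability
of a $\pp$ sentence is equivalent to an arithmetical statement. So all transitive models of ZFC
agree on which $\pp$ sentences are satisfiable, even though they may disagree on which ordinals
are cardinals.

\section{Concluding remarks}
\label{sec:conclusion}

We have described what Presburger quantifiers with two variables can say about infinite
cardinals. With guards they force only the finite alephs. One constant lets them detect singular
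cardinals, and without guards they can compare cofinalities. Even then, the undecidability of
$\pp$ comes entirely from the finite core.

We have not tried to optimise the algorithms, and we leave open the complexity of the decidable
cases of Theorem~\ref{thm:sat}. In particular, we do not know whether $\cl$ is in NEXP, as $\cc$
is. It would also be interesting to know the L\"owenheim number of the guarded logic in which
a count at $x$ may be compared with a count at a neighbour $y$. Our construction chooses the
quotas of adjacent vertices independently, so it does not apply there.

\end{document}
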